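# Learning the C-CLASSIC Description Logic: A Short Proof and a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of Cohen and Hirsh's theorem that LCSLearn pac-learns the description logic C-CLASSIC. The theorem is false as printed, so we prove it with two corrections and justify each by a counterexample. First, the sample bound must depend on the product of the target and example sizes, not their sum; our bound is tight up to a constant factor. Second, positive examples must not contain unsatisfiable subdescriptions. Finally, we show that a greedy variant of the algorithm learns all of C-CLASSIC with no restriction on the examples, and exceeds the printed bound by at most logarithmic factors.

## 1 INTRODUCTION

C-CLASSIC is a description logic that combines value restrictions, number restrictions, numeric ranges and enumerated sets. Cohen and Hirsh [1994a, Theorem 2] state that their algorithm LCSLearn pac-learns it from

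$$m_{\rm CH}=\max\left(\frac{8n_t+4n_e}{\epsilon}\ln\frac{4n_t+2n_e}{\sqrt\delta},\ \frac{32n_e}{\epsilon}\ln\frac{26}{\epsilon}\right)$$

examples, where $n_t$ and $n_e$ bound the sizes of the target and the examples. Their proof introduces an incremental learner and splits its errors into two kinds. One kind is handled by counting mind changes and applying a Chernoff bound, and the other by the VC-dimension theorem. The conclusion is then transferred to LCSLearn.

In this paper we analyze LCSLearn directly. We pick out a few examples that determine its output, and apply one union bound. The whole proof is in Section 3, and it assumes no theorem of learning theory.

We do not prove the printed statement verbatim, because it is false. Section 4 shows that $m_{\rm CH}$ examples are not always enough, and that our bound is the right one for LCSLearn. Section 5 shows that LCSLearn can fail altogether when positive examples contain `(AT-MOST 0 r)`, and then repairs the algorithm.

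## 2 BACKGROUND

### 2.1 DESCRIPTION LOGICS

C-CLASSIC descriptions are built from primitives, roles and individuals with `AND`, `ALL`, `AT-LEAST`, `AT-MOST`, `FILLS`, `ONE-OF`, `MIN` and `MAX`. We regard `THING` as the empty conjunction, and `NOTHING` as `ONE-OF` with an empty list.

Descriptions are stored as labeled trees, in which each vertex has at most one outgoing edge per role. The *size* of a tree counts its vertices, edges and label entries. Since `ALL` distributes over `AND`, a tree is a conjunction of *factors*

$$(\texttt{ALL}\ r_1\ (\cdots(\texttt{ALL}\ r_j\ B)\cdots)),\qquad j\ge 0.$$

Here $B$ is a primitive, a `FILLS` with one individual, a nonvacuous numeric restriction, or a `ONE-OF`. We call $r_1\ldots r_j$ the *path* of the factor.

Erasing the number or the `ONE-OF` list from a factor leaves its *slot*, and the erased part is its *value*. Primitive and `FILLS` slots have a single trivial value. A tree $x$ has at most one factor in each slot $s$, and we write $x(s)$ for its value.

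Write $u\le v$ if the value $v$ is at least as permissive as $u$. In a `ONE-OF` slot this is set inclusion, and the *join* of several values is their union. In every other slot the order is total, and the join is the most permissive of the values.

### 2.2 REASONING IN CLASSIC

Examples and targets are normalized trees. Normalization turns each unsatisfiable vertex into a leaf labeled only with `NOTHING`; in particular, `(AT-MOST 0 r)` produces such a leaf below `r`. A tree without such leaves is *`NOTHING`-free*. We say that $x$ is *empty at* a slot $s$ if $x$ has a `NOTHING` factor whose path is a prefix, not necessarily proper, of the path of $s$.

For any tree $D$ and normalized tree $x$, CLASSIC's structural subsumption test reads as follows.

> **(S)** $D$ subsumes $x$ iff, for every slot $s$ of $D$, either $x$ is empty at $s$, or $x$ has slot $s$ and $x(s)\le D(s)$.

This is the test of Borgida and Patel-Schneider [1994], with `MIN` and `MAX` compared numerically. Like Cohen and Hirsh, we take normalization and the test as given. We use no other property of subsumption.

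The *least common subsumer* (LCS) procedure of Cohen and Hirsh [1994a, Figure 2] also has a one-line description.

> **(L)** Keep the slots that all the given trees have, and give each the join of their values.

By (S), this yields a least common subsumer whenever the given trees are `NOTHING`-free.

### 2.3 PAC-LEARNABILITY

We use Cohen and Hirsh's version of Valiant's [1984] model. Examples of size at most $n_e$ are drawn independently from an arbitrary distribution. An example is positive if it is subsumed by the target $c$, which has size at most $n_t$. The *error* of a hypothesis is the probability that it disagrees with $c$ on a new example.

An algorithm *pac-learns with sample complexity* $m_0$, a quantity polynomially bounded in $n_t$, $n_e$, $1/\epsilon$ and $1/\delta$, if it runs in polynomial time and, given any $m\ge m_0$ examples, returns a description whose error exceeds $\epsilon$ with probability less than $\delta$.

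### 2.4 RELEVANT PREVIOUS RESULTS

The closest earlier work is the original proof, and we know of no later one. We take from it the observations that LCSLearn's threshold never exceeds $n_t$ and that one positive example limits the slots of the hypothesis. Related papers treat equality constraints [Cohen and Hirsh, 1994b] and learning with queries [Frazier and Pitt, 1996].

Our method is sample compression [Littlestone and Warmuth, 1986]. Determining a most specific hypothesis from a few positive examples is the spanning-set idea of Helmbold *et al.* [1990]. Lemma 2 and its proof are due to Bousquet *et al.* [2020, Theorem 15]; we repeat the argument in full. The new step is Lemma 1, which accommodates LCSLearn's deletion of labels and its use of negative examples.

Küsters and Borgida [2001] observed that early LCS algorithms mishandle inconsistency. For the logic $\mathcal{EL}$, ten Cate *et al.* [2023] showed that most specific hypotheses can require superpolynomially many examples. Theorem 3 gives counterparts of both observations for LCSLearn.

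The repair in Section 5 is a weighted form of Cohen and Hirsh's Reduce procedure, from which we also take the term "factor". Its analysis follows the set-covering arguments of Chvátal [1979], Haussler [1988], and Marchand and Shawe-Taylor [2002].

## 3 LCSLEARN IS A PAC-LEARNER ON NOTHING-FREE EXAMPLES

An LCS can memorize its sample in long `ONE-OF` lists. LCSLearn therefore keeps a list only if it is no longer than a threshold, chosen to be as small as the negative examples allow.

1. If no example is positive, output `NOTHING`. Otherwise apply (L) to the positive examples, obtaining $H$.
2. For $l=0,1,\ldots$, form $H_l$ from $H$ by deleting all `ONE-OF` lists longer than $l$.
3. Output the first $H_l$ that subsumes no negative example. Abort if $H$ itself is reached and fails this test.

**Theorem 1** *Suppose that every positive example is `NOTHING`-free and has at most $d$ `ONE-OF` labels (one may always take $d=n_e$). Then LCSLearn pac-learns C-CLASSIC with sample complexity*

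$$\frac{5k+2\ln(1/\delta)}{\epsilon},\qquad k=d\,n_t+n_e+1,$$

*however many primitives, roles and individuals there are.*

**Proof:** Call a subsample $W$ of a sample $S$ a *core* if the learner gives the same output on every $T$ with $W\subseteq T\subseteq S$. We show that small cores exist, and that they guarantee low error.

**Lemma 1** *On every sample $S$, LCSLearn outputs a hypothesis consistent with $S$, and $S$ has a core of at most $k$ examples.*

If no example is positive, then `NOTHING` is consistent and the empty subsample is a core. Otherwise every $H_l$ subsumes all the positive examples. By (S) and (L), each slot $s$ of $c$ is a slot of $H$, with $H(s)\le c(s)$. The lists of $c$ have length at most $n_t$, so all these slots survive in $H_{n_t}$, which therefore subsumes no negative example. Thus the output is a consistent $H_l$ with $l\le n_t$.

Put one positive example $x$ into $W$. For each slot $s$ of $x$, add witnesses as follows.

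- If some positive example lacks $s$, add one such example.
- Otherwise, if $s$ is not a `ONE-OF` slot, add a positive example with value $H(s)$.
- Otherwise, choose $\min(|H(s)|,\,l+1)$ individuals from $H(s)$, and for each add a positive example that lists it in slot $s$.

Finally, if $l>0$, add a negative example subsumed by $H_{l-1}$. The root counts toward the size of $x$, so $x$ has at most $n_e-1$ slots. Hence $|W|\le 1+(n_e-1)+dl+1\le k$.

Let $W\subseteq T\subseteq S$, and let $H'$ be the LCS computed from $T$. The witnesses force $H'$ and $H$ to have the same slots, and the same values except where both lists are longer than $l$. So $H'_j=H_j$ for all $j\le l$. The negative witness rules out every $j<l$, and $H_l$ is consistent with $T$. The output on $T$ is therefore $H_l$, which proves the lemma.

**Lemma 2** [Bousquet *et al.*, 2020] *Suppose a deterministic learner is always consistent and every sample has a core of at most $k$ examples. Then on $m\ge(5k+2\ln(1/\delta))/\epsilon$ examples, its error exceeds $\epsilon$ with probability less than $\delta$.*

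Split the $m$ sample positions in advance into $2k$ blocks, each of size at least $\lfloor m/2k\rfloor$. For each set $B$ of $k$ blocks, let $h_B$ be the output on those blocks alone. The other blocks hold at least $m/2-k$ examples, which are independent of $h_B$. So the probability that $h_B$ has error above $\epsilon$ and yet classifies them all correctly is at most $e^{-\epsilon(m/2-k)}$.

Some $B$ contains a core. For this $B$, the hypothesis $h_B$ is the output on the whole sample, and so is correct on all of it. There are fewer than $4^k$ sets $B$, so the probability of failure is less than

$$4^k e^{-\epsilon(m/2-k)}\le e^{k(\ln 4+1-5/2)}\,\delta<\delta .$$

This proves the lemma.

The two lemmas give the sample bound. The running time is polynomial because $l$ never exceeds the length of the longest list in $H$. ■

The printed bound follows, with its constants, whenever $d\le\lambda=\ln(4n_t+2n_e)$. Indeed, $\lambda\ge\ln 6>5/3$, so

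$$\epsilon\, m_{\rm CH}\ \ge\ 5\lambda n_t+4\lambda n_e+3\lambda n_t+2\ln\tfrac1\delta\ \ge\ 5k+2\ln\tfrac1\delta .$$

## 4 THE SAMPLE BOUND IS TIGHT

The original proof notes that a `ONE-OF` label can change at most $n_t$ times, but then charges only $n_t$ changes to all such labels together. The labels can in fact grow separately, as the next result shows.

**Theorem 2** *Let $p,q\ge1$ be integers and let $\epsilon\le1/8$. There are a target of size at most $q+4$ and a distribution on `NOTHING`-free examples of size at most $8p+6$ with the following property. If $1\le m\le pq/(16\epsilon)$, then LCSLearn has error above $\epsilon$ with probability at least $1/2$.*

**Proof:** The target is $(\texttt{ONE-OF}\ a_0\ldots a_q)$. The only negative example is

$$y=(\texttt{AND}\ (\texttt{ALL}\ r_1\ (\texttt{ONE-OF}\ a_0))\ \ldots\ (\texttt{ALL}\ r_p\ (\texttt{ONE-OF}\ a_0))),$$

which has probability $1-2\epsilon$. For $1\le i\le p$ and $1\le j\le q$, obtain the positive example $x_{ij}$ from $y$ by putting the list $\{a_0,a_j\}$ both at the root and below $r_i$. Give it probability $2\epsilon/(pq)$. The size bounds hold even if vacuous labels are counted.

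Suppose the sample contains $y$ and some positive example. Every factor of $H$ except its root list subsumes $y$, including any `AT-MOST` factors supplied by normalization. So LCSLearn must keep the root list. That list contains all the others, so the output is $H$ itself. Now $a_j$ occurs below $r_i$ only in $x_{ij}$, so $H$ rejects every unseen $x_{ij}$. If no example is positive, the output `NOTHING` does the same.

The sample misses $y$ with probability $(2\epsilon)^m\le1/4$. The expected number of positive draws is at most $pq/8$, so by Markov's inequality there are $pq/2$ or more with probability at most $1/4$. Outside these two events, more than half of the $x_{ij}$ are rejected, and the error exceeds $\epsilon$. ■

Take $\epsilon=1/8$, $\delta=1/4$ and $p=q$. Then LCSLearn needs more than $q^2/2$ examples, whereas $m_{\rm CH}=O(q\ln q)$. For $q=10^5$, it needs more than $5\times10^9$, and $m_{\rm CH}<1.1\times10^9$.

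Under the same distribution, no positive example is drawn with probability $(1-2\epsilon)^m$, so $\Omega(\epsilon^{-1}\ln(1/\delta))$ examples are also necessary. Hence for $n_t\ge5$, $n_e\ge14$, $\epsilon\le1/8$ and $\delta\le1/4$, the worst-case sample complexity of LCSLearn on `NOTHING`-free examples is

$$\Theta\!\left(\frac{n_tn_e+\ln(1/\delta)}{\epsilon}\right).$$

## 5 LEARNING FROM UNRESTRICTED EXAMPLES

The restriction on positive examples in Theorem 1 cannot be dropped, even if the LCS procedure is corrected.

**Theorem 3** *On unrestricted examples LCSLearn is not a pac-learner, whether it uses (L) or an exact, normalized least common subsumer.*

**Proof:** For (L), let the target be `(ALL r P)`, where `P` is a primitive. Draw uniformly from the positive examples `(ALL r P)` and `(AT-MOST 0 r)` and the negative example `THING`. The two positive examples share no slot. Once all three examples have appeared, $H$ is `THING` and the algorithm aborts.

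For an exact LCS, let the target be `THING`. Define $x_w$ for bit strings $w$ by assigning `THING` to the empty string and setting

$$x_{bw}=(\texttt{AND}\ (\texttt{ALL}\ r_b\ x_w)\ (\texttt{AT-MOST}\ 0\ r_{1-b})).$$

Draw uniformly from the $2^n$ examples with $|w|=n$, each of size $O(n)$. The `NOTHING` factor with path $r_{w_1}\ldots r_{w_n}$ subsumes every example other than $x_w$. If $x_w$ is unseen, this factor therefore subsumes $H$. By (S), $H$ then has a `NOTHING` factor on that path. The output $H_0$ keeps it, and so rejects $x_w$. The error is thus at least $1-m/2^n$. ■

Both this failure and that of Section 4 can be avoided by selecting factors one at a time. We call the resulting algorithm LCSCover. Give a nonempty `ONE-OF` factor a *weight* equal to the length of its list, and every other factor weight 1. Charging each `NOTHING` to its vertex shows that the total weight of a tree is at most its size.

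1. If no example is positive, output `NOTHING`.
2. For each slot occurring in a positive example, form a factor by joining the values of the positive examples that have this slot. Call the factor a *candidate* if it subsumes every positive example.
3. Start from `THING`. While the hypothesis subsumes some negative examples, conjoin a candidate that excludes the most of them per unit weight. Output the result.

**Theorem 4** *LCSCover pac-learns C-CLASSIC from unrestricted examples, with sample complexity*

$$\max\left(\frac{128\,n_t}{\epsilon}\ln^2\frac{3n_tn_e}{\epsilon},\ \frac2\epsilon\ln\frac2\delta\right).$$

**Proof:** If no example is positive, the output `NOTHING` is consistent. Otherwise we claim that candidates of total weight at most $n_t$ exclude all the negative examples.

Let $f$ be a factor of $c$, with slot $s$. If no positive example has $s$, then all of them are empty at $s$. In that case replace $f$ by the deepest `NOTHING` factor that any of them has on the path of $s$. This factor has weight 1, subsumes every positive example, and excludes whatever $f$ excluded. So we may assume that $s$ occurs in a positive example.

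Every positive $x$ that has $s$ satisfies $x(s)\le f(s)$. This follows from (S), since if $x$ both has $s$ and is empty at $s$, then $x(s)=\emptyset$. Every other positive example is empty at $s$. The factor formed for $s$ is therefore a candidate. It weighs no more than $f$ and excludes whatever $f$ excludes, which proves the claim.

So when $u$ negative examples remain, some candidate excludes at least $u/n_t$ of them per unit weight. If the chosen candidate has weight $w$, then $w\le n_t$, and at most $ue^{-w/n_t}$ examples remain afterwards. At least one remains before the last choice, so the total weight chosen is at most $K=\lfloor n_t(1+\ln m)\rfloor$. There are at most $mn_e$ candidates, so the algorithm finds a consistent hypothesis in polynomial time.

A candidate of weight $w$ is the join of at most $w$ factors from the sample. The output is thus specified by a list of at most $K$ pointers, each giving a sample position and the index of a factor in that example. To decode a list, ignore invalid pointers and join the factors that share a slot. There are at most $(mn_e+1)^K$ lists, and each fixed list yields a hypothesis independent of at least $m-K$ of the examples. A union bound over these hypotheses and `NOTHING` bounds the probability of failure by

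$$2(mn_e+1)^Ke^{-\epsilon(m-K)}<2\exp\left(n_t\ln^2(6mn_e)-\epsilon m\right).$$

Put $\Lambda=\ln(3n_tn_e/\epsilon)>1$. At $m=128n_t\Lambda^2/\epsilon$ we have $\ln(6mn_e)=\ln256+\Lambda+2\ln\Lambda\le8\Lambda$, and hence $n_t\ln^2(6mn_e)\le\epsilon m/2$. This inequality persists for larger $m$, because $\ln^2(6mn_e)/m$ decreases for $m\ge2$. The probability of failure is therefore less than $2e^{-\epsilon m/2}\le\delta$. ■

## 6 CONCLUDING REMARKS

On `NOTHING`-free examples, LCSLearn generalizes because its output is determined by one positive example, a few witnesses for each slot of that example, and one negative example. This observation replaces the incremental learner, the two kinds of error and the VC-dimension argument of the original proof. It also gives the sample complexity of the algorithm up to a constant factor.

Although the printed theorem needs correction, Cohen and Hirsh's main conclusion stands. By Theorem 4, all of C-CLASSIC is pac-learnable in polynomial time, from a number of examples that does not depend on the vocabulary.
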